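\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LC}{\mathcal{L}_{\land}}
\newcommand{\SATO}{\mathit{SAT}_{\mathcal{O}}}
\newcommand{\Forall}{\mathit{foreach}}
\newcommand{\Exists}{\mathit{exists}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Prev}{\mathit{prev}}
\newcommand{\Back}{\mathit{back}}
\newcommand{\Mk}{\mathit{Mk}}
\newcommand{\bit}{\mathit{bit}}

\title{A Dichotomy for Restricted Quantifiers with\\ Conjunctive Linear Filters over the Integers}
\author{Claude}
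\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a finite set of linear forms containing $x$ and $x-y$. Consider the
language $\LC(\F)$ built from the integer constraints $f \le c$, $f = c$ and
$f \ge c$, with $f \in \F$, by conjunction and by the restricted quantifiers
$\forall \vec x \in A$ and $\exists \vec x \in A$, where $A$ is a variable
ranging over finite sets of tuples. Quantifiers may be nested at will, so the
$\forall\exists$ loops excluded by the decision procedure of Cristi\'a and Rossi
are allowed. We classify the satisfiability problem of $\LC(\F)$ for every $\F$.
If all forms are octagonal ($\pm x$ or $\pm x \pm y$), it is solvable in
polynomial time. In every other case it is undecidable, even with one universal
quantifier and two sets of integers. We also show that, with tuples, the atoms
$x+y=z$ and $x=1$ alone give undecidability over both $\Z$ and $\Q$, and that
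octagonal loops can be combined with arbitrary linear filters wherever no
universal quantifier is fed by a loop.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{restricted universal quantifier} (RUQ) and the \emph{restricted
existential quantifier} (REQ) are, respectively:
\begin{gather*}
\forall x \in A: \phi(x) \\
\exists x \in A: \phi(x)
\end{gather*}
The finite set $A$ is the \emph{domain} of the restricted quantifier (RQ) and
$\phi$ is its \emph{filter}. In a satisfiability problem the domains are among
the unknowns.

Cristi\'a and Rossi \cite{CR} give a solver for nested RQ over any decidable
quantifier-free theory. Their most general termination result covers the
formulas without \emph{$\forall\exists$ loops}. A loop arises when each element
of a set demands a witness which, directly or through other sets, demands
another element of the first set. They single out $R \subseteq R \circ S$ as a
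source of such loops in relation algebra:
\begin{equation}\label{eq:comp}
\forall (x,z) \in R: \exists (x_1,y_1) \in R: \exists (y_2,z_1) \in S:
x_1 = x \land y_1 = y_2 \land z_1 = z
\end{equation}

The loop condition inspects the quantifiers and ignores the filter. Yet the
filter of \eqref{eq:comp} is only a conjunction of equalities, with none of the
case distinctions that one normally uses to simulate a machine. This suggests
restricting the filters and leaving the quantifiers alone. Over linear integer
arithmetic (LIA), the running example of \cite{CR}, the question is:
\begin{quote}
\emph{If filters are conjunctions of linear constraints, which constraints can
be admitted so that satisfiability stays decidable in the presence of all loops?}
\end{quote}
Some restriction is needed. A recent result on periodic runs of linear
constraint loops \cite{Loops} implies undecidability when arbitrary linear
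constraints over tuples are admitted.

In this paper we answer the question for every finite set of linear forms that
contains $x$ and $x-y$, when domains are variables and each form can be bounded
from both sides (Theorem \ref{t:main}). There are only two cases. If the
constraints are \emph{octagonal}, that is, of the form $\pm x \le c$ or
$\pm x \pm y \le c$, then satisfiability is decidable in polynomial time,
whatever the loops, alternations and arities. This covers \eqref{eq:comp}. Any
other linear form makes the problem undecidable, already for sets of plain
integers and a single RUQ. For instance, it is enough to add $x = 2y$ to bounds
and difference constraints.

Section \ref{sec:lang} defines the language and states the dichotomy. Section
\ref{sec:solver} presents a solver for octagonal formulas, which is proved
correct and polynomial in Section \ref{sec:dec}. Section \ref{sec:undec} proves
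undecidability in the remaining cases, and also for addition without order.
Section \ref{sec:mixed} combines octagonal loops with arbitrary LIA filters.
Earlier work is discussed in Section \ref{sec:rel}, and Section \ref{sec:final}
concludes.

\section{Formal Syntax and Semantics}\label{sec:lang}

\subsection{$\LC$ in a Nutshell}

As in \cite{CR}, we write RQ as $\Forall(\vec x \in A, \phi)$ and
$\Exists(\vec x \in A, \phi)$, where $\vec x$ may be a tuple. The only connective
is conjunction. Membership $\vec t \in A$ abbreviates
$\Exists(\vec x \in A, \vec x = \vec t\,)$. Inclusion and equality of sets,
Cartesian product, and the domain, range and converse of a relation are all
expressible in the same way.

\begin{example}\label{ex:run}
Let $\Phi$ be the conjunction of \eqref{eq:comp} with:
\[
\Exists((a,b) \in R, \true) \land \Forall((s,t) \in S,\ s - t \le -1)
\]
Every pair in $R$ demands another pair in $R$ with a smaller second component.
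So $\Phi$ is unsatisfiable, although infinite relations would satisfy it. In
particular, no finite amount of quantifier instantiation refutes $\Phi$.
\end{example}

\subsection{Syntax}

\begin{definition}[Templates]
A \emph{linear form} is an expression $a_1x_1 + \dots + a_kx_k$, $k \ge 1$, whose
coefficients are non-zero integers with greatest common divisor $1$. It is
\emph{octagonal} if $k \le 2$ and all its coefficients are $\pm 1$. A
\emph{template} is a finite set $\F$ of linear forms containing $x$ and $x-y$.
An \emph{$\F$-atom} is $f(v_1,\dots,v_k) \bowtie c$, where $f \in \F$, the $v_i$
are integer variables (not necessarily distinct),
${\bowtie} \in \{\le,=,\ge\}$, and $c \in \Z$ is written in binary.
\end{definition}

\begin{definition}[Formulas]
Each set variable has an arity $k \ge 1$. The formulas of $\LC(\F)$ are:
\[
\Phi ::= \true \mid \F\text{-atom} \mid \Phi \land \Phi
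  \mid \Forall(\vec x \in A, \Phi) \mid \Exists(\vec x \in A, \Phi)
\]
where $A$ is a set variable and $\vec x$ is a tuple of distinct integer variables
whose length is the arity of $A$. A formula is \emph{octagonal} if all the forms
in its atoms are.
\end{definition}

\subsection{Semantics}

Integer variables range over $\Z$, and set variables of arity $k$ range over the
finite subsets of $\Z^k$. A \emph{solution} of $\Phi$ is a valuation of its set
variables and its free integer variables that makes it true. The satisfiable
formulas form a recursively enumerable (r.e.) set, since candidate solutions can
be listed and checked.

\begin{theorem}[Dichotomy]\label{t:main}
Let $\F$ be a template.
\begin{enumerate}
\item If every form in $\F$ is octagonal, then satisfiability in $\LC(\F)$ is
decidable in polynomial time.
\item Otherwise it is r.e.-complete. This holds already for formulas with one RUQ
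and two set variables, both of arity $1$.
\end{enumerate}
\end{theorem}

The two parts follow from Theorems \ref{t:term} and \ref{t:undec}.

\begin{remark}[Disjunction]\label{r:disj}
Part 1 fails if filters may be arbitrary Boolean combinations of atoms. Then
$(x,y) \notin E$ can be written as
$\Forall((a,b) \in E, a \neq x \lor b \neq y)$, so first-order logic over finite
graphs is available, and this is undecidable \cite{Trakh}. Domains are required
to be variables because a REQ over an extensional set such as $\{0,2\}$ is a
disjunction in disguise.
\end{remark}

\section{A Solver for Octagonal Formulas}\label{sec:solver}

The solver, called $\SATO$, never generates elements of the domains. It derives
octagonal inequalities between the variables of the formula and the extreme
values of the domains.

\subsection{Normal Form}

We first settle which domains are empty.

\begin{lemma}\label{l:prenex}
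From a formula $\Phi$ one can compute in polynomial time a formula
\[
\Psi \;=\; \mathsf{Q}_1 \vec x_1 \in A_1 : \dots : \mathsf{Q}_n \vec x_n \in A_n : \phi
\]
where $\mathsf{Q}_i \in \{\forall,\exists\}$ and $\phi$ is a conjunction of atoms
of $\Phi$ (with bound variables renamed), such that the following holds. A
valuation of the free integer variables of $\Phi$ extends to a solution of $\Phi$
iff it extends to a solution of $\Psi$ in which all the $A_i$ are non-empty.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the least collection of set variables such that, whenever a
REQ over $B$ occurs in $\Phi$ and all the RUQ enclosing it have their domains in
$\mathcal N$, also $B \in \mathcal N$. In any solution the sets in $\mathcal N$
are non-empty. This follows by induction on the construction of $\mathcal N$:
descend to the occurrence of the REQ, choosing a witness at each enclosing REQ
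and any element at each enclosing RUQ.

Obtain $\Phi'$ by replacing with $\true$ every RUQ whose domain is outside
$\mathcal N$. Then $\Phi$ implies $\Phi'$, and all the domains of $\Phi'$ are in
$\mathcal N$. A solution of $\Phi'$ becomes a solution of $\Phi$ when the other
sets are made empty. Finally, quantifiers over non-empty domains can be moved out
of conjunctions, which turns $\Phi'$ into $\Psi$.
\end{proof}

Next we give names to the extreme values. For each set variable $A$ of $\Psi$,
append a RUQ $\forall \vec z_A \in A$ to the prefix. For each coordinate $j$ of
$A$, take two new free variables $u^+_{A,j}$ and $u^-_{A,j}$, and conjoin to
$\phi$ the atoms:
\begin{equation}\label{eq:box}
z_{A,j} - u^+_{A,j} \le 0 \qquad\qquad -z_{A,j} - u^-_{A,j} \le 0
\end{equation}
Call the result $\Psi^+$. When the domains are non-empty, $\Psi^+$ implies
$\Psi$. Conversely, $\Psi$ implies $\Psi^+$ if we set:
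\begin{equation}\label{eq:max}
u^{\pm}_{A,j} = \max\{\pm a_j : \vec a \in A\}
\end{equation}

\begin{remark}[Notation]
From now on $\vec x_1, \vec x_2, \dots$ are all the quantified tuples of
$\Psi^+$, including the $\vec z_A$, and $A_i$ is the domain of $\vec x_i$. We
call these tuples \emph{blocks}. $G$ consists of the free integer variables of
$\Phi$ and the $u^\pm_{A,j}$. A \emph{literal} is $v$ or $-v$, where $v$ is in
$G$ or in a block. If $l = \pm x_{i,j}$, then $u(l)$ denotes $u^\pm_{A_i,j}$. We
write all atoms as inequalities $l + m \le c$ between literals. Thus an equation
becomes two inequalities, and $l \le c$ becomes $l + l \le 2c$.
\end{remark}

\subsection{Inference Rules}

\begin{definition}[Tables]
A \emph{table} $d$ assigns a value $d(l,m) = d(m,l) \in \Z \cup \{\infty\}$ to
each unordered pair of literals, possibly equal. Such a pair is an \emph{entry}.
\begin{itemize}
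\item A valuation of a set $W$ of integer variables \emph{respects} $d$ if
$l + m \le d(l,m)$ for all literals $l,m$ over $W$.
\item $d$ is \emph{consistent} if, for each variable $v$, we have
$d(v,-v) \ge 0$ and there is an integer $a$ with $2a \le d(v,v)$ and
$-2a \le d(-v,-v)$.
\item $d$ is \emph{closed} if it satisfies all the inequalities in Figure
\ref{f:rules}.
\end{itemize}
\end{definition}

\begin{figure}[ht]
\hrule\medskip
\begin{description}
\item[\normalfont\textsc{Input}] $d(l,m) \le c$, for each atom $l + m \le c$ of $\Psi^+$.
\item[\normalfont\textsc{Resolution}] $d(l,m) \le d(l,k) + d(-k,m)$, for all literals $l,k,m$.
\item[\normalfont\textsc{Copy}] $d(l',m') \le d(l,m)$, if $\vec x_i$ is universal,
$A_j = A_i$, the literals $l,m$ are over $G \cup \vec x_i$, and $l',m'$ result
from them by renaming $\vec x_i$ to $\vec x_j$.
\item[\normalfont\textsc{Bound}] $d(u(l),m) \le d(l,m)$, if $\vec x_i$ is universal, $l$ is
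over $\vec x_i$, and $m$ is over $G \cup \vec x_1 \cup \dots \cup \vec x_{i-1}$.
\end{description}
\hrule
\caption{\label{f:rules}Inference rules for octagonal formulas}
\end{figure}

\textsc{Copy} says that what holds of an arbitrary element of a set holds of any
element chosen from it. \textsc{Bound} says that a universal variable can take
its extreme value regardless of the earlier choices.

\begin{example}
In Example \ref{ex:run}, let $u = u^-_{R,2}$. \textsc{Copy} gives
$y_2 - z_1 \le -1$ and, from \eqref{eq:box}, $-y_1 - u \le 0$.
\textsc{Resolution} with $y_1 = y_2$ and $z_1 = z$ gives $-z - u \le -1$. Since
$u(-z) = u$, \textsc{Bound} gives $u - u \le -1$. Hence no closed table is
consistent.
\end{example}

\subsection{The Solver}

Let $M$ be the number of entries. We may assume $M \ge 1$. On an octagonal
formula $\Phi$, $\SATO$ proceeds as follows.
\begin{enumerate}
\item Compute $\Psi^+$ and the greatest table $d_0$ that satisfies \textsc{Input}.
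\item For $t = 0,\dots,M-1$, compute $d_{t+1}$. Its value at an entry is the
minimum of the value in $d_t$ and the right-hand sides, evaluated in $d_t$, of
all the rules for that entry.
\item If $d_M \neq d_{M-1}$ or $d_M$ is not consistent, return $\false$.
\item Otherwise return the conjunction of all $l + m \le d_M(l,m)$ with
$d_M(l,m) < \infty$ and $l,m$ over the free integer variables of $\Phi$.
\end{enumerate}

\section{Decidability of Octagonal Formulas}\label{sec:dec}

\subsection{Soundness and Completeness}

The following lemma is a form of the standard variable elimination for integer
octagons \cite{JMSY,LM,BHZ}. We prove it because our tables are not tightened.

\begin{lemma}\label{l:ext}
Let $d$ be closed and consistent. Every valuation of $W$ that respects $d$ can be
extended to any further variable $v$ so that it still respects $d$.
\end{lemma}

\begin{proof}
The condition $v - v \le d(v,-v)$ holds by consistency. The other new conditions
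are the following bounds on $v$, where $l,m$ range over the literals of $W$ and
infinite bounds are ignored:
\[
m - d(-v,m) \le v \le d(v,l) - l
\qquad\qquad
-\lfloor d(-v,-v)/2 \rfloor \le v \le \lfloor d(v,v)/2 \rfloor
\]
All the bounds are integers, so it suffices to compare each lower bound with each
upper bound. The two on the right are compatible by consistency. The two on the
left are compatible because $l + m \le d(l,m) \le d(l,v) + d(-v,m)$. Two uses of
\textsc{Resolution} give:
\[
2m \le d(m,m) \le d(m,-v) + d(v,v) + d(-v,m)
\]
Hence $m - d(-v,m) \le \lfloor d(v,v)/2 \rfloor$. The last comparison is the same
with $v$ and $-v$ exchanged.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{t:sc}
Let $\Phi$ be octagonal and let $e$ be a valuation of its free integer variables.
Then $e$ extends to a solution of $\Phi$ iff $e$ respects some closed and
consistent table. In that case the table can be chosen with finite values only.
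\end{theorem}

\begin{proof}
Suppose $e$ extends to a solution of $\Phi$. By Lemma \ref{l:prenex} it extends
to a solution of $\Psi^+$ with non-empty domains in which \eqref{eq:max} holds.
Fix Skolem functions that give each existential block in terms of the preceding
universal blocks. A \emph{play} is a valuation of all the integer variables that
agrees with the solution on $G$, takes each universal block in its domain, and
follows the Skolem functions. The set of plays is finite and non-empty. Let
$d(l,m)$ be the maximum of $l+m$ over all plays.

Every play respects $d$. Therefore $d$ is consistent and $e$ respects it.
\textsc{Input} and \textsc{Resolution} are immediate. \textsc{Copy} holds because
the universal block $\vec x_i$ takes every value of $A_i$ in some play, whereas
$\vec x_j$ takes only values of $A_i$. For \textsc{Bound}, take a play that
maximizes $m$. Keep its blocks before $\vec x_i$, choose $\vec x_i$ so that
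$l = u(l)$, and complete this to a play. It shows that
$d(l,m) \ge d(u(l),m)$.

Conversely, let $e$ respect a closed and consistent table $d$. By Lemma
\ref{l:ext}, extend $e$ to a valuation $g$ of $G$ that respects $d$. For each set
variable of $\Psi^+$ define:
\[
A = \{\vec a : (g, \vec z_A \mapsto \vec a) \text{ respects } d\}
\]
This set is non-empty by Lemma \ref{l:ext}, and finite by \eqref{eq:box}. Let
$\vec x_i$ be a block with domain $A$. \textsc{Copy} from $\vec z_A$ to
$\vec x_i$ gives:
\begin{equation}\label{eq:in}
(g, \vec x_i \mapsto \vec a) \text{ respects } d \implies \vec a \in A
\end{equation}
If $\vec x_i$ is universal, \textsc{Copy} from $\vec x_i$ to $\vec z_A$ gives the
converse of \eqref{eq:in}.

We now go through the prefix, starting from $g$ and maintaining a valuation that
respects $d$. At an existential block, Lemma \ref{l:ext} supplies values, and by
\eqref{eq:in} they form an element of the domain. At a universal block
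$\vec x_i$, let any $\vec a \in A_i$ be given. The inequalities over
$G \cup \vec x_i$ hold by the converse of \eqref{eq:in}. If $l$ is over
$\vec x_i$ and $m$ is over an earlier block, then \eqref{eq:box}, the invariant
and \textsc{Bound} give, in this order:
\[
l + m \le u(l) + m \le d(u(l),m) \le d(l,m)
\]
So the invariant is preserved. At the end of the prefix every atom holds, by
\textsc{Input}. Thus $\Psi^+$ is true, and Lemma \ref{l:prenex} yields a solution
of $\Phi$.
\end{proof}

\subsection{Termination}

On a loop, the rules may lower an entry forever. The next proof shows that $M$
rounds are enough to detect this.

\begin{theorem}[Termination in polynomial time]\label{t:term}
On an octagonal formula $\Phi$, $\SATO$ runs in polynomial time. It returns
$\false$ iff $\Phi$ is unsatisfiable. Otherwise its output holds of exactly those
valuations of the free integer variables that extend to solutions of $\Phi$.
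\end{theorem}

\begin{proof}
There are polynomially many entries and rule instances, and each round at most
doubles the largest finite absolute value in the table. So the running time is
polynomial. By induction on $t$, every closed table is pointwise at most $d_t$.

Suppose $d_M = d_{M-1}$. Then $d_M$ is closed, so it is the greatest closed
table. Being consistent and being respected by $e$ are both preserved when values
increase. By Theorem \ref{t:sc}, $e$ extends to a solution iff $d_M$ is
consistent and $e$ respects it. If $d_M$ is consistent, such an $e$ exists by
Lemma \ref{l:ext}.

Suppose instead that $d_M(\gamma) < d_{M-1}(\gamma)$ for an entry $\gamma$. A
\emph{derivation} is a finite tree labeled by entries, whose leaves are instances
of \textsc{Input} and whose inner nodes are instances of the other rules. Its
\emph{weight} is the sum of the constants at its leaves. Then $d_t(\gamma)$ is
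the least weight of a derivation of $\gamma$ of height at most $t$.

Among the derivations of $\gamma$ of weight less than $d_{M-1}(\gamma)$, take one
with the fewest nodes. Its height is at least $M$, so some entry occurs twice on
a branch. Cutting out the part between the two occurrences leaves a smaller
derivation of $\gamma$, whose weight must be at least $d_{M-1}(\gamma)$. So the
part removed has negative weight. Repeating that part gives derivations of
$\gamma$ of arbitrarily low weight. Hence there is no closed table, and $\Phi$ is
unsatisfiable by Theorem \ref{t:sc}.
\end{proof}

\section{Undecidability Beyond Octagonal Formulas}\label{sec:undec}

To simulate a machine we need conditional statements, and a conjunctive filter
has none. We obtain them from REQ whose witnesses come for free except in one
residue class.

\begin{example}
Suppose $A$ contains the multiples of $4$ near $z$, and consider:
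\[
\Exists(w \in A,\ w \text{ is even} \land z \le w \le z+2)
\]
If $z \not\equiv 1 \pmod 4$, a multiple of $4$ is a witness. If
$z \equiv 1 \pmod 4$, the formula says that $z + 1 \in A$.
\end{example}

The free witnesses belong to $A$, so they will need witnesses too. The
construction must keep $A$ finite in spite of this. In Sections \ref{sec:defin}
to \ref{sec:red}, $\F$ is a template containing a non-octagonal form.

\subsection{Definable Relations}\label{sec:defin}

A relation on $\Z$ is \emph{definable} if it is given by a conjunction of
$\F$-atoms preceded by existential quantifiers over $\Z$. We may use such
unrestricted existential quantifiers anywhere in a formula. Indeed, a solution
needs only finitely many witnesses, so satisfiability is unchanged if all of them
become REQ over one new set variable $Z$ of arity $1$. All the definitions below
are effective.

\begin{lemma}\label{l:ratio}
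For every $\mu \ge 2$ there are coprime positive integers $p,q$ with
$q \ge \mu p$ such that the relation $px = qy$ is definable.
\end{lemma}

\begin{proof}
Consider the atom $f = 0$ for a non-octagonal $f \in \F$. If two coefficients of
$f$ differ in absolute value, set the other variables to $0$. If not, $f$ has at
least three coefficients, all equal to $\pm 1$. Then identify two variables with
the same coefficient, keep a third, and set the rest to $0$. In both cases, after
dividing by a common factor, we have defined $ax + by = 0$ with $a,b$ coprime and
$0 < |a| < |b|$.

Compose this relation $2k$ times. The result implies $a^{2k}x = b^{2k}y$.
Conversely, every integer solution of this equation has the form $x = b^{2k}s$,
$y = a^{2k}s$, and the integers $(-a)^i b^{2k-i}s$ serve as intermediate values.
Take $p = a^{2k}$ and $q = b^{2k}$ with $k$ large enough.
\end{proof}

Given such $p$ and $q$, let $\lambda = p/q \le 1/2$. We write
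$\lfloor z \rfloor_L$ and $\lceil z \rceil_L$ for $z$ rounded down and up to a
multiple of $L$. A set is \emph{$L$-periodic} if it is a union of residue classes
modulo $L$.

\begin{lemma}\label{l:defin}
Let $L = q^k$ with $k \ge 1$. The following are definable:
\begin{enumerate}
\item the graphs of $z \mapsto \lfloor z \rfloor_L$, of
$z \mapsto \lceil z \rceil_L$, and of $t \mapsto \lambda t$ on the multiples of $L$;
\item every $L$-periodic set;
\item the set $\{-1,0\} \cup \{z : z \ge b\}$, for $1 \le b < L$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in Lemma \ref{l:ratio}, composing $px = qy$ a total of $k$ times defines
$p^k x = q^k y$. Its projection on $x$ is $L\Z$. Item 1 follows with difference
constraints. Moreover, $z \not\equiv r \pmod L$ iff $t < z - r < t + L$ for some
$t \in L\Z$. Conjunctions of these conditions give item 2.

For item 3 use:
\[
z \ge -1 \;\land\; \lambda \lceil z \rceil_L \le \lfloor z - b \rfloor_L + L
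\]
For $z \in \{-1,0\}$ the second inequality reads $0 \le 0$. For $1 \le z < b$ it
reads $\lambda L \le 0$, which is false. For $z \ge b$, write
$\lfloor z-b \rfloor_L = jL$ with $j \ge 0$. Then
$\lambda\lceil z \rceil_L \le \lambda(j+2)L \le (j+1)L$, as required.
\end{proof}

\subsection{Relay Systems}

With these relations a position $n$ can consult two earlier positions, $n-1$ and
$\pi(n) = \lfloor \lambda n \rfloor$. We define $\pi$ on all of $\Z$, and note
that $\pi(n + q) = \pi(n) + p$.

\begin{definition}[Relay system]
A \emph{relay system} of ratio $\lambda = p/q$ consists of a finite alphabet
$\Sigma$, a letter $\ast \in \Sigma$, a subset $H \subseteq \Sigma$, and a
function $\delta: \Z/q\Z \times \Sigma \times \Sigma \to \Sigma$ with
$\delta(0,\ast,\ast) = \ast$. It generates the sequence:
\[
s_0 = \ast \qquad\qquad s_n = \delta(n, s_{n-1}, s_{\pi(n)}) \quad (n \ge 1)
\]
It \emph{accepts} if $s_n \in H$ for some $n$.
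\end{definition}

The segment between $\pi(n)$ and $n$ can serve as a queue. A \emph{queue machine}
has a finite set $Q$ of states, a finite alphabet $\Delta$, and a transition
function $\tau: Q \times \Delta \to Q \times \Delta^*$. It starts in state $g_0$
with the single letter $\#$ in its queue. A step in state $g$ removes the first
letter $a$ and, if $\tau(g,a) = (g',w)$, appends $w$ and moves to $g'$. The
machine stops if the queue is empty, and it \emph{accepts} if it reaches a
designated state $g_f$. Queue machines include tag systems, with the first step
writing the initial word, so acceptance is r.e.-complete \cite{Minsky}.

\begin{lemma}\label{l:queue}
Suppose a queue machine appends only words of length at most $\mu$, where
$\mu \ge 2$ and $q \ge \mu p$. Then one can compute a relay system of ratio $p/q$
that accepts iff the machine does.
\end{lemma}

The proof is a direct simulation and is given in Appendix \ref{app}.

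\subsection{The Reduction}\label{sec:red}

Fix a relay system of ratio $\lambda$. Let $K$ be a power of $q$ with
$K \ge |\Sigma|^2 + 2$, and let $L = qK$. Choose an injection
$\kappa: \Sigma^2 \to \{1,\dots,K-2\}$ with $\kappa(\ast,\ast) = K-2$. For
$n \in \Z$, \emph{cell $n$} is the open interval $(Kn, K(n+1))$. We distinguish
three disjoint kinds of integers.
\begin{itemize}
\item The \emph{separators} are the multiples of $K$. They lie in no cell and
will be the free witnesses.
\item The \emph{records} are the integers $Kn + \kappa(\sigma,\sigma')$. Such a
record claims that $s_{n-1} = \sigma$ and $s_{\pi(n)} = \sigma'$. Its
\emph{value} is $\delta(n,\sigma,\sigma')$. The set of records of value $\sigma$
is $V_\sigma$.
\item The \emph{markers} are the integers congruent to $-1$ modulo $L$. They form
the set $\Mk$. The marker $-1$ will end every descending chain of witnesses.
\end{itemize}
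The sets $K\Z$, $V_\sigma$ and $\Mk$ are $L$-periodic.

Let $P$ be $L$-periodic, and let $r$ lie in cell $i$, where $0 \le i < q$. Put
$z^- = \lfloor z-r \rfloor_L$ and $z^+ = \lceil z-r \rceil_L$. By Lemma
\ref{l:defin}, the following formulas can be written without any RUQ:
\begin{align*}
\Prev_{r,P}(z) &= \Exists\bigl(w \in A,\ w \in P \cup K\Z \;\land\;
   z^- + K(i-1) < w < z^+ + Ki\bigr) \\
\Back_{r,P}(z) &= \Exists\bigl(w \in A,\ w \in P \cup K\Z \;\land\;
   \lambda z^- + K\pi(i) < w < \lambda z^+ + K(\pi(i)+1)\bigr)
\end{align*}

\begin{lemma}\label{l:gadget}\leavevmode
\begin{enumerate}
\item Let $z \equiv r \pmod L$ lie in cell $n$. Then $\Prev_{r,P}(z)$ holds iff
$A \cap P$ meets cell $n-1$, and $\Back_{r,P}(z)$ holds iff $A \cap P$ meets cell
$\pi(n)$.
\item Let $z \not\equiv r \pmod L$ and $-1 \le z \le K(N+1)$, where $N \ge 0$.
Suppose $A$ contains $-1$ and the separators $0, K, \dots, K(N+1)$. Then
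$\Back_{r,P}(z)$ holds. If $-1 \in P$, so does $\Prev_{r,P}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z^- = jL$ and let $n = jq + i$. Then $z^- + Ki = Kn$ and
$\lambda z^- + K\pi(i) = K\pi(n)$.

In case 1, $z$ lies in this cell $n$ and $z^+ = z^-$. So the two intervals for
$w$ are exactly the cells $n-1$ and $\pi(n)$, which contain no separator.

In case 2, $z^+ = z^- + L$, and the two open intervals for $w$ are:
\[
I = \bigl(K(n-1),\, K(n+q)\bigr) \qquad\qquad
J = \bigl(K\pi(n),\, K(\pi(n)+p+1)\bigr)
\]
Since $z - r \ge -L$, we have $j \ge -1$. If $j = -1$, then $-q \le n \le -1$ and
$-p \le \pi(n) \le -1$. So $-1 \in I$ and $0 \in J$. If $j \ge 0$, then
$0 \le Kn < z \le K(N+1)$, and therefore $0 \le \pi(n) \le n \le N$. So the
separators $Kn \in I$ and $K(\pi(n)+1) \in J$ belong to $A$.
\end{proof}

\begin{theorem}[Undecidability of non-octagonal templates]\label{t:undec}
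If the template $\F$ contains a non-octagonal form, then satisfiability is
r.e.-complete for the formulas of $\LC(\F)$ with one RUQ and two set variables,
both of arity $1$.
\end{theorem}

\begin{proof}
Given a queue machine, choose $p,q$ by Lemma \ref{l:ratio} and a relay system by
Lemma \ref{l:queue}. Consider:
\[
\Theta \;=\; \Exists\Bigl(z \in A,\ z \in \bigcup_{\sigma \in H} V_\sigma\Bigr)
  \land \Forall(z \in A, \beta(z))
\]
where $\beta(z)$ is the conjunction of:
\begin{enumerate}
\item[(a)] $z \in \{-1,0\} \cup \{t : t \ge K-2\}$;
\item[(b)] $\Back_{L-1,\Mk}(z)$;
\item[(c)] $\Prev_{r,\,V_\sigma \cup \Mk}(z) \land \Back_{r,V_{\sigma'}}(z)$, for
each record $r = Ki + \kappa(\sigma,\sigma')$ with $0 \le i < q$.
\end{enumerate}
By Lemma \ref{l:defin}, $\Theta$ can be written in $\LC(\F)$ with one RUQ and the
set variables $A$ and $Z$. We show that it is satisfiable iff the relay system
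accepts.

Let $A$ satisfy $\Theta$. First, $A$ contains no positive marker. Otherwise let
$jL-1$, $j \ge 1$, be the least one. It lies in cell $jq-1$. By (b) and Lemma
\ref{l:gadget}, $A$ has a marker in cell $\pi(jq-1) = jp-1$. That marker is
positive and smaller, a contradiction.

By (a), all records in $A$ lie in cells $n \ge 0$. We prove by induction that
those in cell $n$ have value $s_n$. In cell $0$, (a) leaves only the record
$K-2$, whose value is $\delta(0,\ast,\ast) = s_0$. Now let
$Kn + \kappa(\sigma,\sigma') \in A$ with $n \ge 1$. Since $A$ has no marker in
cell $n-1$, (c) gives a record of value $\sigma$ in that cell. It also gives a
record of value $\sigma'$ in cell $\pi(n)$, where $0 \le \pi(n) < n$. By
induction $\sigma = s_{n-1}$ and $\sigma' = s_{\pi(n)}$, so the value is $s_n$.
The first conjunct of $\Theta$ now shows that the system accepts.

Conversely, suppose $s_N \in H$, and take the finite set:
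\[
A = \{-1,\ K-2\} \cup \{0,K,\dots,K(N+1)\}
    \cup \{Kn + \kappa(s_{n-1},s_{\pi(n)}) : 1 \le n \le N\}
\]
For $0 \le n \le N$, cell $n$ contains a record of $A$ of value $s_n$. So the
first conjunct of $\Theta$ holds. Clearly (a) holds throughout $A$. By Lemma
\ref{l:gadget}(2), every conjunct of (b) and (c) holds at each $z \in A$ that is
not congruent to its index $r$. The remaining cases follow from Lemma
\ref{l:gadget}(1):
\begin{itemize}
\item The marker $-1$ is its own witness in (b), since $\pi(-1) = -1$.
\item The record $K-2$ has the witness $-1$ for $\Prev$, and is its own witness
for $\Back$.
\item The record in cell $n \ge 1$ has as witnesses the records in cells $n-1$
and $\pi(n)$. \qedhere
\end{itemize}
\end{proof}

\begin{remark}[Sets of integers with Boolean filters]
If all set variables have arity $1$, the border of decidability is the same even
with arbitrary Boolean filters. Indeed, represent an integer by a sign and a
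natural number, and a set by two finite subsets of $\N$. Octagonal atoms are then
first-order definable from the order of $\N$, so B\"uchi's decision procedure for
the weak monadic theory \cite{Buchi} applies. Every other template is covered by
Theorem \ref{t:undec}.
\end{remark}

\subsection{Addition without Order}

The reduction above relies on order and on rounding. When tuples and addition are
available, neither is needed. The reason is that the two largest elements of a
finite set have no element between them, which provides a two-valued choice.

\begin{theorem}[Undecidability with equations only]\label{t:sum}
Consider the formulas built from the atoms $x + y = z$ and $x = 1$ by conjunction
and RQ over set variables of arity at most $6$. Their satisfiability problem is
r.e.-complete, whether the elements range over $\Z$ or over $\Q$.
\end{theorem}

\begin{proof}
As in Section \ref{sec:defin} we may use unrestricted existential quantifiers. So
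we may also use linear terms with integer coefficients, and membership of tuples
of such terms. By the negative solution of Hilbert's tenth problem \cite{Mat},
solvability in $\N$ is r.e.-complete for finite systems of equations of the forms
$x_i = 1$, $x_i + x_j = x_k$ and $x_j = x_i^2$. (Products are recovered from
squares.) Fix such a system.

Let $B$ have arity $1$ and $S$ arity $6$. Abbreviate
$m' + b \in B \land m - b \in B$ by $\bit(b)$. Take the conjunction of $0 \in B$,
$1 \in B$, and:
\begin{align}
&\Forall\bigl((m,m',b,x,y,v) \in S,\ \exists b' :
   \bit(b) \land \bit(b') \land \bit(b-b') \notag\\
&\hspace{9em} {}\land (m,\,m',\,b',\,x-b,\,y-2x+b,\,v+y) \in S\bigr) \label{eq:step}\\
&\Forall\bigl(m \in B, \Forall(m' \in B,\ \exists \vec x : \theta)\bigr) \label{eq:sys}
\end{align}
Here $\theta$ has a conjunct $\exists b,y,v: (m,m',b,x_i,y,v) \in S$ for each
unknown $x_i$, and one conjunct for each equation. The equation $x_i = 1$ becomes
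$x_i = m - m'$. Sums are kept. The equation $x_j = x_i^2$ becomes
$\exists b,v : (m,m',b,x_i,x_j,v) \in S$.

In a solution, let $m > m'$ be the two largest elements of $B$, and let
$h = m - m'$. If $\bit(b)$ holds, then $m' + b \le m$ and $m - b \le m$. So
$m' + b$ is an element of $B$ between $m'$ and $m$, and $b \in \{0,h\}$.

Start from any $(m,m',b,x,y,v) \in S$ and apply \eqref{eq:step} forever. All the
tuples obtained lie in the finite set $S$. The component $b$ never increases, and
$x$ drops by $h$ whenever $b = h$. So, for some $n \in \N$, we have $b = h$ in
the first $n$ steps and $b = 0$ afterwards. From then on $x$ is constant. It must
be $0$, or else $y$ would be unbounded. Then $y$ is constant too, and it must be
$0$, or else $v$ would be unbounded. Undoing the first $n$ steps shows that the
starting tuple had $x = nh$ and $y = n^2h$. Hence the witnesses of
\eqref{eq:sys} for this $m$ and $m'$, divided by $h$, solve the system in $\N$.

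Conversely, let the system have a solution whose values are at most $N$. Take
$B = \{0,1\}$. Let $S$ consist of the following tuples, for $m,m' \in B$,
$h = m - m'$ and $0 \le n \le N$:
\[
\bigl(m,\ m',\ h\min(n,1),\ hn,\ hn^2,\ -h(1^2 + \dots + n^2)\bigr)
\]
Both $\bit(0)$ and $\bit(h)$ hold. In \eqref{eq:step}, the tuple with index $n$
leads to the one with index $\max(n-1,0)$. In \eqref{eq:sys}, use the given
solution multiplied by $h$.
\end{proof}

\section{Combining Octagonal Loops with Arbitrary Filters}\label{sec:mixed}

A specification is rarely octagonal throughout. We now show that the restriction
is needed only where a RUQ is fed by a loop. A \emph{parametric octagonal atom}
is an inequality $l + m \le t$, where $l,m$ are literals and $t$ is a linear term
with integer coefficients over the free integer variables.

\begin{corollary}\label{c:np}
Satisfiability of $\Phi \land \chi$ is NP-complete, where $\Phi$ is built from
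parametric octagonal atoms by conjunction and RQ over set variables, and $\chi$
is any quantifier-free LIA formula.
\end{corollary}

\begin{proof}
The construction of $\Psi^+$ does not depend on the right-hand sides of the
atoms. So Theorem \ref{t:sc} applies to each valuation $e$, with the value of $t$
as the constant in \textsc{Input}. Take as unknowns $e$, the finite values of a
table, and one witness of consistency for each variable. That the table is
closed, consistent and respected by $e$ is then a system of linear inequalities
of polynomial size. Conjoining $\chi$ gives a quantifier-free LIA formula, whose
satisfiability is in NP. Hardness comes from $\chi$ alone.
\end{proof}

Now consider a conjunction of formulas
$\mathsf{Q}_1 \vec x_1 \in A_1 : \dots : \mathsf{Q}_n \vec x_n \in A_n : \phi$,
where $n \ge 0$, the domains are variables, and $\phi$ is any quantifier-free LIA
formula. Draw an edge $A \to B$ when a RUQ over $A$ precedes a REQ over $B$ in
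some conjunct. This is the domain graph of \cite{CR}, with all the occurrences of
a variable merged into one node. Call a set variable \emph{recursive} if it lies
on a cycle or can be reached from one.

\begin{theorem}[Decidability of mixed formulas]\label{t:mixed}
Satisfiability is decidable for such conjunctions, provided that $\phi$ is a
conjunction of parametric octagonal atoms in every conjunct that has a RUQ over a
recursive variable.
\end{theorem}

\begin{proof}
Take a solution and fix Skolem functions for its REQ. The non-recursive variables
span an acyclic graph that is closed under predecessors. Visit them in
topological order. Replace each such $B$ by the set of values that the Skolem
functions of the REQ over $B$ take on their already reduced domains. Leave the
recursive sets unchanged. The restricted Skolem functions show that this is still
a solution. Now $|B|$ is at most a sum, over the REQ on $B$, of products of sizes
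of earlier sets. This gives a computable bound on every non-recursive set.

Try all sizes up to these bounds. List the elements of each non-recursive set by
new free variables, and expand the RQ over it into finite conjunctions and
disjunctions. Then replace each $\Exists(\vec x \in B,\psi(\vec x))$ that lies
under no RUQ by $\vec y \in B \land \psi(\vec y)$, with $\vec y$ new and free.

A REQ under a RUQ over a recursive variable has a recursive domain. So the
expansion puts no disjunction under any remaining RUQ. The result is a positive
Boolean combination of quantifier-free LIA formulas and formulas $\Phi$ as in
Corollary \ref{c:np}. Apply that corollary to each disjunct of its disjunctive
normal form.
\end{proof}

When there is no recursive variable, Theorem \ref{t:mixed} is the decidability
result of \cite{CR} for LIA filters and domains that are variables.

\begin{example}
Let $E$ and $C$ be the times of requests and confirmations, and let $k$ be a
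parameter:
\[
\Forall(x \in E, \Exists(y \in C,\ 0 \le y - x \le k)) \land
\Forall(y \in C, \Exists(x \in E,\ x < y))
\]
This formula has the loop $E \to C \to E$. Still, one can decide whether it
implies any given nested RUQ with an arbitrary LIA filter, because the negation
of the latter contains only REQ.
\end{example}

\section{Discussion and Related Work}\label{sec:rel}

The language, the domain graph and the notion of $\forall\exists$ loop are due to
Cristi\'a and Rossi \cite{CR}. In the SMT setting, Mohamed et al.\ \cite{Mohamed}
encode RQ with a filter operator. Their calculus decides the $\exists\forall$
formulas, gives no termination guarantee for $\forall\exists$ formulas, and is
accompanied by an undecidability result for unrestricted filters. In Computable
Set Theory, Cantone and Longo \cite{CL} decide a language with pairs in which RUQ
and REQ are not mixed in a prefix. All these procedures accept Boolean filters
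and limit the quantifiers. Theorem \ref{t:term} makes the opposite trade.

The closest negative result is \cite{Loops}, which shows that it is undecidable
whether a conjunction $\phi(\vec x,\vec y)$ of linear inequalities has a periodic
integer run. This amounts to the satisfiability of:
\[
\Exists(\vec x \in A,\true) \land \Forall(\vec x \in A, \Exists(\vec y \in A, \phi(\vec x,\vec y)))
\]
That statement has only one REQ in the loop, but it allows tuples and arbitrary
linear forms. Theorem \ref{t:undec} uses many REQ. In exchange it needs no tuples
and works for every non-octagonal template, including those with only two
variables per constraint. Without RQ, integer constraints in two variables are
NP-complete \cite{Lagarias}. Theorem \ref{t:sum} needs no inequalities and also
holds over $\Q$.

It is classical that the monadic theory of successor becomes undecidable when
doubling is added \cite{Robinson,ER}. Those arguments have the full logic at
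their disposal, whereas Theorem \ref{t:undec} has no negation, no disjunction and
a single universal quantifier. Monniaux \cite{Monniaux} proves that the existence
of polyhedral invariants for linear programs is undecidable, in contrast with
invariants over a fixed template. There the template constrains the unknown set.
Here it constrains the filters, and the unknown sets are arbitrary finite sets.

Several ingredients of our proofs come from earlier work.
\begin{enumerate}
\item Tables and \textsc{Resolution} are standard for octagons
\cite{JMSY,LM,Mine,BHZ}. \textsc{Bound} is an analogue of universal reduction in
Q-resolution \cite{KKF}, with an unknown extreme value in place of a truth value.
\item The cut-off in Theorem \ref{t:term} is the Bellman--Ford argument for
systems with minimum and addition, as used by Gawlitza and Seidl \cite{GS}.
\item Storing several sets in the residue classes of one set, so as to do without
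Boolean operations, is an idea of Je\.z and Okhotin \cite{JO}. Their equations
use addition of possibly infinite sets.
\item Ben-Amram, Genaim and Masud \cite{BGM} use integrality to simulate
branching in conjunctive linear constraints.
\end{enumerate}
To our knowledge, the completeness of the four rules for arbitrarily nested RQ
over unknown finite domains, the reductions of Section \ref{sec:undec}, and the
resulting classification are new.

\section{Final Remarks}\label{sec:final}

For conjunctive integer filters drawn from a template, the cost of admitting
$\forall\exists$ loops is determined by the linear forms. With octagonal forms,
the unknown sets can be eliminated in polynomial time. With any other form, one
RUQ over a set of integers can describe an arbitrary computation.

The classification does not cover forms that may be bounded from one side only,
such as $x \le 2y + c$. Nor does it settle non-octagonal constraints in two
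variables over $\Q$, where the rounding of Lemma \ref{l:defin} is not available.
Finally, the decidable classes are not closed under negation. So a proof
obligation with a loop among its hypotheses may be covered while one with the
same loop in its conclusion is not.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{l:queue}]
Call $n \ge 1$ a \emph{reading time} if $\pi(n) > \pi(n-1)$. This depends only on
$n$ modulo $q$. The reading times are $n_j = \lceil j/\lambda \rceil$ for
$j \ge 1$. They satisfy $\pi(n_j) = j$, $n_j \ge 2j$ and
$n_{j+1} - n_j \ge \mu$.

Let $\Sigma$ consist of $\ast$ and the pairs $(g,w)$, where $g \in Q$ and
$w \in \Delta^*$ has length at most $\mu$. Let $H$ consist of the pairs with
$g = g_f$. Write $\mathit{tail}(w)$ for $w$ without its first letter, and
$\mathit{tail}(\varepsilon) = \varepsilon$ for the empty word. Define:
\begin{align*}
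\delta(i,\ast,\sigma) &=
  \begin{cases}
  \ast & \text{if } i = 0 \\
  (g_0,\#) & \text{otherwise}
  \end{cases} \\
\delta(i,(g,w),\sigma) &=
  \begin{cases}
  \tau(g,a) & \text{if $i$ is the residue of a reading time and }
              \sigma = (g',aw'),\ a \in \Delta \\
  (g,\mathit{tail}(w)) & \text{otherwise}
  \end{cases}
\end{align*}
Then $s_1 = (g_0,\#)$, and each $s_n$ with $n \ge 1$ is a pair $(g_n,w_n)$. Let
$o_n$ be the first letter of $w_n$, or $\varepsilon$ if $w_n$ is empty. A
non-empty word loses a letter at every time that is not a reading time. Hence
$|w_{n_j-1}| \le 1$ for all $j$, and:
\[
o_{n_j}\, o_{n_j+1} \cdots o_{n_{j+1}-1} = w_{n_j}
\]
Let $C_j$ be the machine configuration with state $g_{n_j-1}$ and queue
$o_j\, o_{j+1} \cdots o_{n_j-1}$. Then $C_1$ is the initial configuration. There
are two cases at time $n_j$.
\begin{itemize}
\item If $o_j = \varepsilon$, the state is unchanged and
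$w_{n_j} = \mathit{tail}(w_{n_j-1}) = \varepsilon$. So $C_{j+1} = C_j$.
\item If $o_j = a \in \Delta$, then $s_{n_j} = \tau(g_{n_j-1},a)$. So $C_{j+1}$
follows from $C_j$ by one step of the machine.
\end{itemize}
Whenever the queue is non-empty, the second case eventually occurs. Therefore the
states $g_n$ are exactly those that the machine reaches, and the relay system
accepts iff the machine does.
\end{proof}

\end{document}
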